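\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\title{Depth Thresholds for Heterogeneous Hypergraph Recovery\\ from its Graph Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how deep an AND/OR/NOT circuit must be to recover one layer, of degree at least three, of a heterogeneous random hypergraph from its projected graph. For each depth we give an explicit condition on the densities. Away from boundary values, if the condition fails, circuits of that depth and size $\exp(n^{\varepsilon})$ do asymptotically no better than the empty estimate. If it holds, a peeling algorithm succeeds with that depth and polynomial size, provided that the depth is at most two or that the target layer has a larger exponent than the set of doubly covered pairs. In particular, for every $k\ge3$ there is a model whose $k$ layers are all recoverable and require depths exactly $1,2,\dots,k$. An example shows that the proviso cannot be dropped.
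\end{abstract}

\section{Introduction}

Group interactions are often recorded only through the pairs that take part in them, as in co-authorship data \cite{New04}, and several methods attempt to infer the groups from the pairs \cite{YPP21,WK24}. For random $d$-uniform hypergraphs the limits of this task were found in \cite{BGP24,BGPY25}, and noisy observations were treated in \cite{GLX25}. Morgan and Guo \cite{MG26} gave a sufficient condition for recovery in the following model, where groups of several sizes coexist.

\begin{definition}[Heterogeneous Random Hypergraph]
Fix degrees $2\le d_1<\dots<d_k$ and exponents $\delta_1,\dots,\delta_k\in(0,1)$. The \emph{layer} $\rH_i$ contains each $d_i$-subset of $[n]$ with probability $p_i=n^{1-d_i+\delta_i+o(1)}$, all choices being independent. The \emph{projection} $\psi$ of $\rH=\bigcup_i\rH_i$ is the graph of pairs that lie in some hyperedge.
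\end{definition}

We fix a target layer $j$ of degree $d=d_j\ge3$. The \emph{loss} of an estimator $\widehat\rH_j(\psi)$ is $\E|\rH_j\triangle\widehat\rH_j|/\E|\rH_j|$, so the empty estimate has loss $1$. \emph{Recovery} means loss $o(1)$.

The estimators known to achieve recovery are very shallow. In the uniform model, listing all $d$-cliques works up to the information-theoretic threshold $\delta=\frac{d-1}{d+1}$ \cite{BGPY25}. This takes one AND gate per candidate. Listing the maximal $d$-cliques takes depth two, and by \cite{MG26} it recovers layer $j$ when
\begin{equation}\label{eq:MG}
\delta^*\triangleq\max_i\delta_i<\theta\triangleq\frac{d-2}{d}+\frac{2\delta_j}{d(d-1)}.
\end{equation}
With several layers there is another strategy: identify a dense layer, delete its edges, and look again. Each deletion may uncover a further layer. \emph{Are these successive rounds necessary, or can a shallow estimator always do as well?}

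We study this question for circuits of unbounded fan-in AND and OR gates whose inputs are edge indicators and their negations, with one output for each $d$-set. Size is the number of gates, and depth is the largest number of gates on a path. Depth in this model is a standard measure of parallel time \cite{SV84}.

Exponential gaps between consecutive depths are known for functions designed for the purpose \cite{Sip83,Has86}, also on average \cite{RST15}. For inference, the constant-depth lower bounds of \cite{MMS20,GMZ23} exclude every constant depth at once. The complexity of approximating majority does depend on the depth \cite{OW07,Ama09}, but between depths two and higher the gap at polynomial size is quasipolynomial. We show that hypergraph recovery has an exponential gap at every depth.

\subsection{Results}

Put $\sigma_{-1}=1$ and, for $s\ge0$,
\[
\sigma_s=\max\Big\{\delta_i:\sigma_{s-1}>\tfrac{d_i-1}{d_i+1}\Big\},\qquad
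\tau_s=\max\Big\{\delta_i:d_i>d,\ \sigma_{s-1}>\tfrac{d_i+d-3}{d_i+d-1}\Big\},
\]
where $\max\emptyset=-\infty$. Both sequences are nonincreasing, and $\sigma_0=\delta^*$. The condition for depth $t+1$ is
\begin{equation}\label{eq:key}
\sigma_t<\theta\quad\text{and}\quad\tau_t<\delta_j.
\end{equation}
Informally, a background of exponent $\sigma>\frac{d_i-1}{d_i+1}$ puts a typical edge in many accidental $d_i$-cliques, so a clique test cannot single out layer $i$. Thus $\sigma_s$ describes the densest layer still hidden after $s$ rounds. Likewise, $\tau_s$ describes the densest layer whose $d$-subsets cannot yet be excluded by trying to extend them.

\begin{theorem}[Converse]\label{thm:lower}
Fix $t\ge0$, and suppose that $\sigma_t>\theta$ or $\tau_t>\delta_j$. There is $\varepsilon>0$ such that every estimator of depth at most $t+1$ and size at most $\exp(n^\varepsilon)$ has loss at least $1-o(1)$.
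\end{theorem}

Call the parameters \emph{generic} if the $\delta_i$ are distinct and none equals $\theta$ or $1-2/r$ for an integer $r$. For generic parameters, Theorem~\ref{thm:lower} applies exactly when \eqref{eq:key} fails.

For the matching algorithm, let $t$ be the least index satisfying \eqref{eq:key}. If $t\ge1$, define for $1\le s\le t$ the integers
\[
\omega_s=\min\Big\{\omega>d:\sigma_{s-1}<\tfrac{\omega-1}{\omega+1}\Big\},\qquad
\omega'=\min\Big\{\omega>d:\sigma_{t-1}<\tfrac{\omega+d-3}{\omega+d-1}\Big\}.
\]
Two $\omega$-cliques of a graph are adjacent if they share an edge. An \emph{$\omega$-cluster} is the union of the cliques in one connected component. A \emph{packing} of a cluster is a family of edge-disjoint maximal cliques of size at least $\omega$ in it. The constant $L$ below is fixed in Section~\ref{sec:peel}.

\begin{algorithm}[H]
\caption{Peeling Estimation}\label{alg}
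\begin{algorithmic}
\State If $t=0$, output all $d$-cliques of $\psi$ and stop. Otherwise set $G_0=\psi$.
\For{$s=1,\dots,t-1$}
\State Consider every $\omega_s$-cluster of $G_{s-1}$ with at most $L$ vertices.
\State If it has a unique packing with the most cliques, delete that packing's edges.
\State Call the resulting graph $G_s$.
\EndFor
\State Output the $d$-cliques of $G_{t-1}$ that, in $G_{t-1}$, share no edge with an $\omega_t$-clique and lie in no $\omega'$-clique.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]\label{thm:upper}
Suppose that the parameters are generic and that $t$ is the least index satisfying \eqref{eq:key}. Assume that $t\le1$ or that
\begin{equation}\label{eq:overlap}
\delta_j>2\delta^*-1.
\end{equation}
Then Algorithm~\ref{alg} has loss $n^{-\Omega(1)}$ and is computed by circuits of depth $t+1$ and polynomial size.
\end{theorem}

For generic parameters, the two theorems give the exact recovery region at depths one and two, and under \eqref{eq:overlap} at every depth. The region \eqref{eq:MG} is a proper part of the region for depth two. All depths occur.

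\begin{corollary}\label{cor}
Let $k\ge3$, $d_i=k+i-1$ and $\delta_i=\frac{2d_i-3}{2d_i+1}$. Every layer $j$ can be recovered in polynomial size and depth $k-j+1$. For $j<k$ and some $\varepsilon>0$, depth $k-j$ and size $\exp(n^\varepsilon)$ give loss at least $1-o(1)$.
\end{corollary}

Condition \eqref{eq:overlap} says that the $n^{1+\delta_j+o(1)}$ target hyperedges outnumber the at most $n^{2\delta^*+o(1)}$ doubly covered pairs. Some such condition is needed.

\begin{proposition}\label{prop}
Take degrees $(3,4,10)$, exponents $(0.01,0.59,0.81)$ and $j=1$. Every layer satisfies $\delta_i<\frac{d_i-1}{d_i+1}$, and \eqref{eq:key} holds with $t=2$. Yet every estimator, of any complexity, has loss at least $1-o(1)$.
\end{proposition}

\section{Notation}

Write $\alpha_i=1-\delta_i$ and $\alpha_*=1-\delta^*$, and put $\alpha(h)=\alpha_i$ when $|h|=d_i$. Then $\E|\rH_j|=n^{2-\alpha_j+o(1)}$ and
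\begin{equation}\label{eq:theta}
(1-\theta)\tbinom d2=d-2+\alpha_j.
\end{equation}
\emph{Bounded} means bounded in terms of the degrees, the exponents and $t$. Distances between random hypergraphs are total variation distances between their laws. A circuit applied to a hypergraph reads its projection.

A circuit is \emph{leveled} if its gates form alternating levels of ANDs and ORs, with the inputs feeding the bottom level. Merging and duplicating gates makes a single-output circuit of depth $D$ and size $M$ leveled, with the same depth and size at most $D(M+n^2)$. The \emph{width} of a DNF or CNF is its bottom fan-in.

\section{Preliminaries}

The first two lemmas are proved in the appendix.

\begin{lemma}[Decoys]\label{lem:decoy}
Let $R\subset[n]$ have fixed size $r\ge2$, let $\omega\ge r$, and suppose that $\delta_i>\frac{\omega+r-3}{\omega+r-1}$. Choose a uniform $\omega$-set $K\supseteq R$. For each pair $e\subseteq K$ not inside $R$, independently choose a uniform $d_i$-set $h_e\supseteq e$. Call $F=\{h_e\}$ a \emph{decoy}. If these choices are independent of $\rH$, then $\rH\cup F$ is within $n^{-\Omega(1)}$ of $\rH$.
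\end{lemma}

\begin{lemma}[Change of Measure]\label{lem:change}
Let $S$ be a $d$-set. Let $F$ be independent of $\rH$ and uniform on a set $\mathcal F$ of tuples of bounded length, whose $l$th entry is always a $d_{i(l)}$-set. Suppose that, with probability $1-o(1)$, the entries of $F$ are distinct, $S\notin\rH\cup F$, and $F$ is the only member of $\mathcal F$ contained in $\rH\cup F$. Suppose also that $\lambda\triangleq|\mathcal F|\prod_lp_{i(l)}\ge p_j$. If a Boolean function $C$ satisfies
\begin{equation}\label{eq:fooled}
\P\big(C(\rH\cup F)=1\big)\ge\P\big(C(\rH\cup\{S\})=1\big)-o(1),
\end{equation}
then $\P\big(C(\rH)\ne\mathbf 1\{S\in\rH\}\big)\ge(1-o(1))p_j$.
\end{lemma}

\begin{lemma}[H{\aa}stad's Switching Lemma {\cite{Has86}, \cite[Chapter 4]{OD14}}]\label{lem:switch}
In a DNF of width $\ell$, independently leave each variable free with probability $q$ and otherwise fix it to a uniform bit. The resulting function has decision tree depth at least $m$ with probability at most $(5q\ell)^m$.
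\end{lemma}

\section{Outline}

Sections~\ref{sec:exp} and~\ref{sec:peel} show that every mistake made during peeling lies in a bounded configuration that seldom occurs. Section~\ref{sec:upper} deduces Theorem~\ref{thm:upper}. Section~\ref{sec:tree} proves a lower bound for guessing the root label of a tree from its leaves. Section~\ref{sec:lower} hides this tree inside $\rH$, using nested decoys, and proves Theorem~\ref{thm:lower}. Corollary~\ref{cor} and Proposition~\ref{prop} are proved in the appendix.

\section{Exponents of Configurations in $\rH$}\label{sec:exp}

We use bookkeeping in the style of Shelah and Spencer \cite{SS88}. A \emph{configuration} $F$ is a finite hypergraph with degrees among the $d_i$, possibly with isolated vertices. Its \emph{exponent} is
\[
\xi(F)=|V(F)|-\sum_{h\in F}\big(|h|-2+\alpha(h)\big).
\]
A fixed $F$ has $n^{\xi(F)+o(1)}$ copies in $\rH$ in expectation, and $\xi(A\cup F)=\xi(A)+\xi(F)-\xi(A\cap F)$. A set \emph{lies in} $F$ if it is a subset of $V(F)$.

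A nonempty union of hyperedges $F$ is \emph{rigid} if $\xi(F)\le\xi(F')$ for every subconfiguration $F'$ with at least two vertices. It is enough to check those $F'$ that contain a hyperedge, since a hyperedge has exponent below $2$. We call $F$ \emph{rare} if it is rigid and $\xi(F)\le2-2\alpha_*$. The formula for $\xi(A\cup F)$ gives the following facts.
\begin{itemize}
\item Adding a rigid configuration to any configuration with which it shares two vertices does not increase the exponent.
\item Consequently, the union of two rigid configurations sharing two vertices is rigid. It is rare if either of them is.
\item A single hyperedge is rigid. Two distinct hyperedges sharing a pair form a rare configuration.
\end{itemize}

An \emph{$a$-witness} is a subconfiguration of $\rH$ of exponent at most $2-a$ that is either a single hyperedge or rare. A witness \emph{for} a pair is one in which the pair lies. The union of two $a$-witnesses with a common hyperedge is an $a$-witness. So any family of them can be \emph{merged} until no two share a hyperedge.

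For a list $\cU$ of sets of size at least two, put $c_a(\cU)=\sum_{u\in\cU}(|u|-2+a)$. Suppose that $W_1,\dots,W_M$ are $a$-witnesses sharing no hyperedge with each other or with a configuration $A$. Let $K$ lie in the union of all of these, and suppose that each trace $u_l=K\cap V(W_l)$ has at least two vertices. Adding first the vertices of $K$ and then the witnesses gives
\begin{equation}\label{eq:add}
\xi\Big(A\cup\bigcup_lW_l\Big)\le\xi(A)+|K\setminus V(A)|-c_a(u_1,\dots,u_M).
\end{equation}
The bound improves by $1$ if some $W_l$ shares a vertex outside $K$ with $A$ or with another witness.

The next lemma is a variant of the cover bounds in \cite{BGP24,MG26}. Its proof is in the appendix.

\begin{lemma}[Covers]\label{lem:cover}
Let $R\subseteq K$ have sizes $2\le r\le\omega$. Let $\cU$ be a list of $M$ subsets of $K$, of size at least two, covering every pair of $K$ not inside $R$.
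\begin{enumerate}
\item[(a)] We have $c_a(\cU)\ge\omega-r+M\big(a-\frac2{\omega+r-1}\big)$.
\item[(b)] If $\omega\ge5$, $a\ge\frac2{\omega+1}$, $M\ge1$, and $R$ or a member of $\cU$ has size at least three, then $c_a(\cU)\ge\omega-r+a$.
\item[(c)] If instead $\cU$ covers all pairs of a $d$-set by proper subsets and $a>0$, then $c_a(\cU)\ge\min\{a\binom d2,d-1\}$.
\end{enumerate}
\end{lemma}

We also need a counterpart of the analysis of two-connected components in \cite{BGP24}, in a form that tolerates earlier mistakes.

\begin{lemma}[Connected Cliques]\label{lem:cluster}
Let $\gamma=a-\frac2{\omega+1}>0$. Take a family of $\omega$-sets that is connected through shared pairs, and choose an $a$-witness for every pair inside a member. The union $F$ of the witnesses is rigid. If it is not rare, it has at most $d_k(1+2/\gamma)$ vertices.
\end{lemma}
\begin{proof}
Merge the witnesses, and let $F'\subseteq F$ contain a hyperedge. Add to $F'$ every witness sharing a hyperedge with it. This does not increase the exponent, and a pair of some member of the family now lies in the current configuration $A$.

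Process the members in a connected order, starting from that one. When $K$ is reached, $R=K\cap V(A)$ has at least two vertices. Add all remaining witnesses that meet $K$ in at least two vertices. Their traces cover the pairs not inside $R$. By \eqref{eq:add} and Lemma~\ref{lem:cover}(a), the exponent falls by at least $\gamma$ per witness. The process ends at $F$, so $F$ is rigid.

If $F$ is not rare, all $M$ witnesses are single hyperedges. Starting from one of them gives $0<\xi(F)\le2-(M-1)\gamma$, so $M\le1+2/\gamma$.
\end{proof}

\section{Combinatorial Properties of Peeling}\label{sec:peel}

In this section and the next, the hypotheses of Theorem~\ref{thm:upper} are in force. Put $\omega_0=\infty$. Let $\rH^s$ consist of the hyperedges of size less than $\omega_s$, let $\psi_s$ be its projection, and let $a_s=\min\{\alpha_i:d_i<\omega_s\}$. The graphs $\psi_s$ decrease with $s$, and $\alpha_*\le a_s\le\alpha_j$. When $t\ge2$, condition \eqref{eq:overlap} reads $\alpha_j<2\alpha_*$, so every rare configuration in $\rH$ is an $a_s$-witness. The following inequalities are checked in the appendix.

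\begin{lemma}\label{lem:param}
We have $1-a_t<\theta$. If $t\ge1$, then also:
\begin{enumerate}
\item[(a)] $a_{s-1}(\omega_s+1)>2$ and $a_s\omega_s>2$ for $1\le s\le t$, and $\omega_s\ge5$ for $s<t$;
\item[(b)] $a_{t-1}(\omega'+d-1)>2$, and $\delta_i<\delta_j$ whenever $d<d_i<\omega'$.
\end{enumerate}
\end{lemma}

Choose an integer $L$ exceeding the bound of Lemma~\ref{lem:cluster} for each $(a,\omega)=(a_{s-1},\omega_s)$ with $1\le s<t$.

\begin{lemma}[Correctness on a Cluster]\label{lem:pack}
Let $1\le s<t$, and let $Q$ be an $\omega_s$-cluster of $\psi_{s-1}$. Let $F$ be the union of the hyperedges of $\rH^{s-1}$ that contain an edge of $Q$. If $F$ is rigid and not rare, its hyperedges of size at least $\omega_s$ form the unique largest packing of $Q$.
\end{lemma}
\begin{proof}
Write $\omega=\omega_s$ and $a=a_{s-1}$. Every subconfiguration of $F$ on at least two vertices has exponent greater than $2-2\alpha_*\ge2-2a$. In particular, no two hyperedges of $F$ share a pair. Call a hyperedge \emph{large} if its size is at least $\omega$. Call an $\omega$-clique of $Q$ \emph{false} if no hyperedge of $F$ contains it.

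We grow a configuration $A\subseteq F$ from one hyperedge, processing false cliques one at a time. The \emph{pieces} are the hyperedges of $A$ and the processed false cliques. We maintain three properties:
\begin{itemize}
\item $\xi(A)\le2-a$;
\item the hyperedges of $A$ cover all pairs of all pieces;
\item every piece after the first meets the union of the earlier ones in exactly two vertices, which belong to a common earlier piece.
\end{itemize}
By induction on the pieces, the last two properties imply that every clique in the projection of $A$ is contained in a piece.

Let $K$ be an unprocessed false clique with an edge covered by $A$. It is contained in no piece, so some edge of $K$ is not covered by $A$. Add all new hyperedges of $F$ that contain an edge of $K$. By \eqref{eq:add} and Lemma~\ref{lem:cover}(a), the exponent does not increase. It cannot fall by $a$ or more. Lemma~\ref{lem:cover}(b) therefore shows that $K$ meets $V(A)$, and each new hyperedge, in exactly two vertices. The improvement of \eqref{eq:add} by $1>a$ shows that, outside $K$, the new hyperedges are disjoint from each other and from $A$. So all three properties persist.

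When the process stops, every $\omega$-clique of $Q$ with one edge covered by $A$ has all its edges covered. Since $Q$ is a cluster, $A=F$ and all false cliques have been processed. Hence the maximal cliques of $Q$ of size at least $\omega$ are exactly the large hyperedges and the false cliques. Moreover, joining each false clique to the $\binom\omega2$ hyperedges covering its edges produces a tree.

In this tree every false clique has at least two large neighbors. Otherwise its neighbors would form a configuration of exponent at most
\[
\omega-\Big(\tbinom\omega2-1\Big)a_s-\alpha_*\le2-a_s-\alpha_*\le2-2\alpha_*,
\]
where we used $a_s>2/\omega$ and $\omega\ge4$. Thus any $m\ge1$ false cliques have at least $m+1$ large neighbors. A packing containing those false cliques must omit all of these neighbors. It is therefore smaller than the packing of all large hyperedges.
\end{proof}

\begin{lemma}[Peeling Errors]\label{lem:errors}
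For $0\le s<t$ and every outcome of $\rH$, each pair in $G_s\triangle\psi_s$ lies in a bounded rare configuration in $\rH$.
\end{lemma}
\begin{proof}
We have $G_0=\psi_0$, so let $s\ge1$ and $G=G_{s-1}\cup\psi_{s-1}$. Give each edge of $G$ a bounded $a_{s-1}$-witness as follows. If the edge is in $G_{s-1}\triangle\psi_{s-1}$, take a rare one from the induction hypothesis. If it is in two hyperedges of $\rH^{s-1}$, take their union. Otherwise take its unique hyperedge in $\rH^{s-1}$.

Let $e$ lie in no rare configuration of size below a sufficiently large constant. Then $e$ belongs to both or neither of $G_{s-1}$ and $\psi_{s-1}$, and we may assume both. If $e$ is in no $\omega_s$-clique of $G$, it remains in both $G_s$ and $\psi_s$.

Otherwise let $Q$ be its cluster in $G$. If $Q$ had more than $L$ vertices, some connected family of its cliques would contain $e$ and span between $L+1$ and $L+\omega_s$ vertices. Lemma~\ref{lem:cluster} would then put $e$ in a bounded rare configuration. So $Q$ has at most $L$ vertices.

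The union $F$ of the witnesses for the edges of $Q$ is bounded and rigid, and therefore not rare. Hence none of these witnesses is rare. It follows that $Q$ is the cluster of $e$ in both $G_{s-1}$ and $\psi_{s-1}$, and that $F$ is the configuration of Lemma~\ref{lem:pack}. By that lemma, $e$ is deleted exactly when its unique hyperedge in $\rH^{s-1}$ has size at least $\omega_s$, that is, when $e\notin\psi_s$.
\end{proof}

\section{Proof of the Achievability Result, Theorem~\ref{thm:upper}}\label{sec:upper}

\begin{proof}
We show that every misclassified $d$-set $S$ lies in a bounded configuration of $\rH$ with exponent less than $2-\alpha_j$. There are finitely many such configurations up to isomorphism, so the loss is then $n^{-\Omega(1)}$.

Assume first that $t\ge1$, and put $G=G_{t-1}$. By Lemma~\ref{lem:errors}, every edge of $G$ has a bounded $a_{t-1}$-witness. Also, a hyperedge of $\rH^{t-1}$ that is not a clique of $G$ lies in a bounded rare configuration: adjoin it to the one containing its missing edge. If $t\ge2$, rare configurations have exponent less than $2-\alpha_j$, so we are done whenever $S$ lies in a bounded one. If $t=1$, then $G=\psi$ and all the witnesses below can be taken to be single hyperedges.

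\emph{False positives.} Let $S\notin\rH_j$ be output. Each edge $e$ of $S$ has a bounded $a_t$-witness. Indeed, if $e\notin\psi_{t-1}$ there is a rare one. Otherwise $e\subseteq h$ for some $h\in\rH^{t-1}$. If $|h|<\omega_t$, take $h$. If not, $h$ is not a clique of $G$, because $S$ was output, and again there is a rare witness. Merge these witnesses.

Suppose that $S$ lies in one of them. We may assume that it is a single hyperedge $h\supsetneq S$ and that $h$ is a clique of $G$. Then $|h|<\omega'$, and Lemma~\ref{lem:param}(b) gives $\xi(h)<2-\alpha_j$. If $S$ lies in none of them, then \eqref{eq:add} and Lemma~\ref{lem:cover}(c) bound the exponent of their union by
\[
d-\min\Big\{a_t\tbinom d2,\ d-1\Big\}<2-\alpha_j,
\]
using $1-a_t<\theta$ and \eqref{eq:theta}.

\emph{False negatives.} Let $S\in\rH_j$ not be output. We may assume that $S$ is a clique of $G$. Then it was rejected because of a larger clique $K$ of $G$. With $r=|K\cap S|\ge2$, Lemma~\ref{lem:param} gives $a_{t-1}(|K|+r-1)>2$. Choose and merge $a_{t-1}$-witnesses for the pairs of $K$ not inside $S$. If one of them has $S$ as a hyperedge, it is rare. Otherwise \eqref{eq:add} and Lemma~\ref{lem:cover}(a) show that adding them to the hyperedge $S$ strictly lowers its exponent $2-\alpha_j$.

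If $t=0$, there are no false negatives. The argument for false positives applies with single hyperedges as witnesses, since $\tau_0<\delta_j$. Each output is one AND gate.

\emph{Depth.} For $s\ge1$, let $\Sigma_s$ be the class of functions with leveled circuits of polynomial size, depth $s+1$, bounded bottom fan-in and top gate OR. Let $\Pi_s$ consist of their negations. Both classes are closed under bounded conjunctions and disjunctions, and $\Sigma_s$ is closed under disjunctions of polynomial length. A bounded Boolean combination of $\Sigma_s$ functions lies in $\Sigma_{s+1}\cap\Pi_{s+1}$.

Suppose that the edge indicators of $G_{s-1}$ lie in $\Sigma_s\cap\Pi_s$, as they do for $s=1$. Consider the graphs on at most $L+\omega_s$ vertices that consist of one $\omega_s$-cluster and have a distinguished edge. For each of them, the existence of a copy in $G_{s-1}$ with distinguished edge $e$ is a $\Sigma_s$ function. These boundedly many bits determine whether $e$ is in a cluster with at most $L$ vertices. If so, they determine its isomorphism type, namely the occurring graph with the most edges. They therefore determine whether $e$ is deleted, and the edge indicators of $G_s$ lie in $\Sigma_{s+1}\cap\Pi_{s+1}$.

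Finally, being a clique of $G_{t-1}$ is in $\Pi_t$, and the existence of a rejecting clique is in $\Sigma_t$. So each output is in $\Pi_t$.
\end{proof}

\section{A Hard Problem on Trees}\label{sec:tree}

Consider the complete $w$-ary tree of height $D$, with leaves at height $0$. Each internal node $v$ independently chooses a uniform child $\pi(v)$, its \emph{pointer}. The root is declared \emph{on} or \emph{off}. A child $c$ of $v$ is on exactly when $v$ is off and $c=\pi(v)$. Let $x$ be the indicator vector of the leaves that are on. The \emph{advantage} of a circuit reading $x$ is the absolute difference between its acceptance probabilities for the two root labels.

This is Sipser's function \cite{Sip83} under the promise that at most one child of each node is on. Related worst-case bounds underlie oracle results on unambiguous computation \cite{SL96,ST07}. We need a bound for this particular distribution, and we derive it from Lemma~\ref{lem:switch} by the level-by-level method of \cite{Has86,RST15}.

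\begin{lemma}\label{lem:tree}
For all integers $D,b\ge1$ there is an integer $B(D,b)$ with the following property. Let $w=m^{B(D,b)}$. Every leveled circuit of depth $D$, with bottom fan-in at most $m^b$ and at most $2^{m/2}$ gates above the bottom level, has advantage $o(1)$, uniformly as $m\to\infty$.
\end{lemma}
\begin{proof}
Set $B(1,b)=b+1$ and $B(D,b)=B(D-1,b+1)+b+1$, and write $\ell=m^b$. For $D=1$, the input is either zero or a uniform unit vector, so the advantage is at most $\ell/w$. Let $D\ge2$, $w'=m^{B(D-1,b+1)}$ and $q=1/(20\ell)$. After negating the circuit if necessary, its gates at the second level are DNFs.

\emph{The restriction.} Mark each node independently with probability $q$, and retain the root. Each retained node of height at least two retains $w'$ children: its on child, if it has one, and off children chosen at random with priority to marked ones. Since $qw=mw'/20$, a Chernoff bound shows that with probability $1-o(1)$ all retained off nodes other than the root are marked. Call this event $\mathcal G$.

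Let $y$ list the labels of the retained nodes of height one. Let $\rho$ record the retained tree, all pointers at height one, and the labels of the other nodes at height one. For a retained $v$ of height one, $x_{\pi(v)}=1-y_v$. All other coordinates of $x$ are fixed by $\rho$.

By symmetry, each retained node could equally well choose a uniform set of $w'$ children first and then, if it is off, choose its on child uniformly among them. Its unretained children are always off. So the law of $\rho$ does not depend on the root label. Given $\rho$, the vector $y$ has the distribution of the tree problem with height $D-1$ and arity $w'$.

\emph{Sensitive sets.} Fix a DNF $f$ of width $\ell$, and let $g(y)$ be its restriction by $\rho$. When $g(y)=0$, call a set of coordinates \emph{sensitive} if flipping them in $y$ makes $g$ equal to $1$. If $A$ is a minimal sensitive set and the flip satisfies a term $\phi$ of $f$, then $\phi$ reads $\pi(v)$ for every $v\in A$. In particular, $|A|\le\ell$. We claim that, for either root label,
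\begin{equation}\label{eq:sens}
\P\big(\mathcal G\text{ holds and there are }m+1\text{ disjoint sensitive sets}\big)\le2^{1-m}.
\end{equation}

On this event choose disjoint minimal sensitive sets $A_0,\dots,A_m$, with terms $\phi_0,\dots,\phi_m$. Give each node $u$ of height one or two a second pointer $\pi'(u)$, chosen independently and uniformly among its other children. For $v\in A_l$, put $\hat v=v$ if $v$ is off, and let $\hat v$ be the parent of $v$ if $v$ is on. The nodes $\hat v$ are distinct, retained and off.

With conditional probability at least $1-(m+1)\ell^2/(w-1)\ge1/2$, the following holds for all $l$ and $v\in A_l$: the node $\pi'(\hat v)$ is neither a leaf read by $\phi_l$ nor the parent of one. In that case, replacing $\pi$ by $\pi'$ on $\hat A_l=\{\hat v:v\in A_l\}$ changes the leaves read by $\phi_l$ exactly as flipping $A_l$ does. So it changes $f$ from $0$ to $1$. At least $m$ of the disjoint sets $\hat A_l$ avoid the root and hence consist of marked nodes.

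Now condition only on the labels at height two and on the unordered pairs $\{\pi(u),\pi'(u)\}$. The bits specifying which member of each pair is $\pi(u)$ are independent, uniform, and independent of the marks. Each leaf depends on two of them, so $f$ is a DNF of width at most $2\ell$ in these bits. Fix the unmarked bits. In the situation above, the restricted function changes value under each of $m$ disjoint flips, so its decision tree depth is at least $m$. By Lemma~\ref{lem:switch} this has probability at most $(10q\ell)^m=2^{-m}$. This proves \eqref{eq:sens}.

\emph{Removing a level.} Let $\tilde g$ be the conjunction of all clauses of width at most $m\ell$ that are implied by $g$. It depends only on $\rho$. Suppose that $g(y)=0$ and that there are at most $m$ disjoint sensitive sets. The union of a maximal disjoint family of minimal sensitive sets has at most $m\ell$ coordinates, and their values in $y$ force $g=0$. Hence $\tilde g(y)=0$. By \eqref{eq:sens} and a union bound, with probability $1-o(1)$ we have $\tilde g(y)=g(y)$ at every gate of the second level.

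If $D\ge3$, substitute these CNFs and merge their top gates into the third level. This leaves depth $D-1$ and bottom fan-in $m^{b+1}$, with no additional gates above the bottom level. The induction hypothesis applies for each $\rho$.

If $D=2$, the circuit is a single $g$, and $y=0$ when the root is on. For all but an $o(1)$ fraction of $\rho$, the value $g(0)$ is forced by at most $m\ell$ coordinates, through a term of $g$ or a clause of $\tilde g$. A uniform unit vector vanishes on these coordinates with probability at least $1-m\ell/w'=1-o(1)$.
\end{proof}

\section{Proof of the Converse Result, Theorem~\ref{thm:lower}}\label{sec:lower}

The construction repeatedly exchanges a hyperedge for a clique whose edges are covered by other hyperedges. A single exchange of this kind underlies the ambiguous graphs of \cite{BGP24}.

\begin{proof}
Put $D=t+1$. Fix a $d$-set $S$, and let $C$ be the leveled circuit deciding whether to output $S$. It suffices to show that $C$ errs with probability at least $(1-o(1))p_j$, uniformly in $S$.

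For $1\le s<D$, let layer $i_s$ attain the maximum defining $\sigma_{s-1}$. If $\sigma_t>\theta$, let $i_D$ attain $\sigma_t$ and put $\mathcal R=\binom S2$. Otherwise let $i_D$ attain $\tau_t$ and put $\mathcal R=\{S\}$. Let $F$ consist of independent uniform $d_{i_D}$-sets $h_R\supseteq R$, one for each $R\in\mathcal R$.

With probability $1-o(1)$, no hyperedge of $\rH$ contains a pair of $S$, and $h_R\cap S=R$ for all $R$. In the two cases, the quantity $\lambda$ of Lemma~\ref{lem:change} equals
\[
n^{-\alpha_{i_D}\binom d2+o(1)}\qquad\text{and}\qquad n^{2-d-\alpha_{i_D}+o(1)}.
\]
It exceeds $p_j$, by \eqref{eq:theta} in the first case and by $\tau_t>\delta_j$ in the second. So it remains to prove \eqref{eq:fooled}.

\emph{The construction.} Take the labeled tree of Section~\ref{sec:tree}, with $m=\lceil n^{2\varepsilon}\rceil$ and $w=m^{B(D,3)}$. For a node $v$ of height $s\ge1$ and a vertex set $R$, define a random hypergraph $\Gamma(v,R)$. For every child $c$ of $v$:
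\begin{enumerate}
\item draw a uniform $d_{i_s}$-set $K_c\supseteq R$;
\item include $K_c$ as a hyperedge if $c$ is on;
\item if $s\ge2$, include $\Gamma(c,e)$ for every pair $e\subseteq K_c$ not inside $R$.
\end{enumerate}
Every call makes fresh draws, but all calls use the same labels. Let $\rH^+$ be the union of $\rH$ and the hypergraphs $\Gamma(\mathrm{root},R)$ for $R\in\mathcal R$, together with the hyperedge $S$ if the root is on. The draws do not depend on the labels. They involve $N=O(w^D)$ vertices, which is an arbitrarily small power of $n$ when $\varepsilon$ is small.

\emph{The law of $\rH^+$.} Fix the labels. We claim that, for each call at height $s$, the hypergraph $\rH\cup\Gamma(v,R)$ is within $\eta_s$ of
\[
\rH\quad\text{if $v$ is on},\qquad\quad\rH\cup\{K\}\quad\text{if $v$ is off},
\]
where $K$ is a uniform $d_{i_s}$-set containing $R$. Here $\eta_1=0$ and $\eta_s=w(d_k^2\eta_{s-1}+n^{-\beta})$, with $\beta>0$ independent of $\varepsilon$.

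The case $s=1$ is immediate. For $s\ge2$, condition on the sets $K_c$ and apply the claim to the calls $\Gamma(c,e)$ one at a time. This is allowed because taking the union with an independent hypergraph does not increase distance. An on child then contributes only $K_c$. An off child contributes a decoy on $R$ made of hyperedges from layer $i_{s-1}$. By the definitions of $\sigma$ and $\tau$,
\[
\delta_{i_{s-1}}=\sigma_{s-2}>\frac{d_{i_s}+|R|-3}{d_{i_s}+|R|-1}.
\]
After we average over the sets $K_c$, Lemma~\ref{lem:decoy} removes each decoy at cost $n^{-\beta}$. An on node has no on child and an off node has exactly one, which proves the claim.

For small $\varepsilon$ we have $\eta_D=o(1)$. Thus $\rH^+$ is within $o(1)$ of $\rH\cup\{S\}$ when the root is on, and within $o(1)$ of $\rH\cup F$ when it is off.

\emph{The projection of $\rH^+$.} If $v$ is off, a hyperedge of $\Gamma(v,R)$ contains $R$. Hence $S$ is a clique for either root label. Going down the tree, every $K_c$ with $c$ internal is also a clique for all labels: its new pairs are covered by $K_c$ itself if $c$ is on, and by the calls $\Gamma(c,e)$ if $c$ is off.

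With probability $1-O(N^2/n)$, the newly drawn vertices are distinct and outside $S$. Given $\rH$ and such draws, each edge indicator of the projection is therefore a constant or a single leaf label $x_c$. So $C(\rH^+)$ is a circuit of depth $D$ in $x$.

\emph{The bottom gates.} Put $\kappa=\delta^*/2$, and take $\varepsilon$ so small that $\varepsilon<\kappa$ and $N\le n^{\kappa/2}$. Let $Z$ consist of $S$ and the drawn vertices. Only pairs inside $Z$ are affected by the construction.

Suppose that a bottom gate reads more than $n^{1-\kappa}$ pairs. Given the draws, it reads with the same sign a set $E$ of at least $n^{1-\kappa}/3$ pairs not inside $Z$. The gate is constant if $E$ contains both an edge and a non-edge of $\psi$. The number of hyperedges of $\rH$ containing a pair of $E$ is a sum of independent indicators with mean $|E|n^{-\alpha_*+o(1)}$. It is zero with probability at most $\exp(-n^{\kappa+o(1)})$. To cover all of $E$ it must reach $|E|/d_k^2$, which has probability $\exp(-\Omega(|E|))$.

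Suppose instead that the gate reads at most $n^{1-\kappa}$ pairs. Each drawn vertex is an endpoint of one of them with conditional probability at most $3n^{-\kappa}$. The probability that this happens $m$ times is at most $(3Nn^{-\kappa})^m\le2^{-m}$. Otherwise the gate has at most $(m+d)^2\le m^3$ nonconstant inputs.

The circuit has at most $D(e^{n^\varepsilon}+n^2)\le2^{m/2}$ gates. By a union bound, with probability $1-o(1)$ over $\rH$ and the draws, it simplifies to a circuit with bottom fan-in at most $m^3$. Lemma~\ref{lem:tree} shows that the acceptance probability of $C(\rH^+)$ changes by $o(1)$ with the root label. This gives \eqref{eq:fooled}.
\end{proof}

\section{Conclusion}

For generic parameters satisfying \eqref{eq:overlap}, the least depth at which polynomial-size AND/OR/NOT circuits recover a layer is $t+1$, where $t$ is the first index satisfying \eqref{eq:key}. If there is no such index, no constant depth suffices. Heterogeneity thus creates arbitrarily many computational thresholds inside the region where recovery takes polynomial time. Two questions remain open.
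\begin{enumerate}
\item What is the recovery region at depth three and above when \eqref{eq:overlap} fails? Proposition~\ref{prop} shows that hyperedges partly covered by denser layers must then be taken into account.
\item What changes if counting gates are allowed? Our converse does not cover them, since the parity of the number of on leaves reveals the root label in Section~\ref{sec:tree}.
\end{enumerate}

\appendix
\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{lem:decoy}}
\begin{proof}
The case $\omega=r$ is trivial. At a cost of $O(1/n)$, condition on the sets $h_e\setminus e$ being disjoint from each other and from $K$. For fixed $F$, the law of $\rH\cup F$ is that of $\rH$ given $F\subseteq\rH$. So the likelihood ratio has second moment $\E\,p_i^{-|F\cap F'|}$, where $F'$ is an independent copy of $F$.

Let a nonempty subfamily $J\subseteq F$ touch $b\ge1$ vertices of $K\setminus R$. It has $b+(d_i-2)|J|$ vertices outside $R$, and $|J|\le br+\binom b2\le b(\omega+r-1)/2$. Hence
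\[
\P(J\subseteq F')\,p_i^{-|J|}\le n^{-b+\alpha_i|J|+o(1)}=n^{-\Omega(1)},
\]
because $\alpha_i(\omega+r-1)<2$. Summing over the boundedly many $J$ shows that the $\chi^2$ divergence is $n^{-\Omega(1)}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:change}}
\begin{proof}
Let $\mathcal E$ be the set of hypergraphs that omit $S$ and contain exactly one member of $\mathcal F$, that member having distinct entries. If $H\in\mathcal E$ contains $F_0\in\mathcal F$, then
\[
\P(\rH\cup F=H)=|\mathcal F|^{-1}\P(\rH=H\mid F_0\subseteq\rH)=\P(\rH=H)/\lambda.
\]
Put $z=\P(C(\rH\cup\{S\})=1)$. Since $\P(\rH\cup F\in\mathcal E)=1-o(1)$, a false positive has probability at least $\lambda\max\{z-o(1),0\}\ge p_j(z-o(1))$. A false negative has probability $p_j(1-z)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
All three parts use the identity
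\begin{equation}\label{eq:id}
m-2+a=a\tbinom m2+(m-2)\Big(1-\tfrac{a(m+1)}2\Big).
\end{equation}

(a) At $a=2/(\omega+r-1)$, the last term is nonnegative for $2\le m\le\omega$. So $c_a(\cU)\ge a\big(\binom\omega2-\binom r2\big)=\omega-r$. The function $a\mapsto c_a(\cU)$ has slope $M$.

(b) Since $M\ge1$, we may take $a=2/(\omega+1)$. Append $R$ to $\cU$. We must show that the new list has cost at least $\omega-2+2a$. If one of its sets is $K$, that set costs $\omega-2+a$ and another costs at least $a$. Otherwise some set has size $3\le m\le\omega-1$, and \eqref{eq:id} bounds the cost below by
\[
a\tbinom\omega2+\frac{(m-2)(\omega-m)}{\omega+1}\ge\omega-2+a+\frac{\omega-3}{\omega+1}\ge\omega-2+2a.
\]

(c) For $a\le2/d$, the last term of \eqref{eq:id} is nonnegative when $2\le m\le d-1$, so $c_a(\cU)\ge a\binom d2$. For larger $a$, use $c_a(\cU)\ge c_{2/d}(\cU)\ge d-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:param}}
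\begin{proof}
If $\delta_i>\frac{d_i-1}{d_i+1}$, induction gives $\delta_i\le\sigma_s$ for all $s$, and so $\delta_i<\theta$. By genericity, every layer therefore satisfies
\begin{equation}\label{eq:each}
\delta_i<\max\Big\{\theta,\tfrac{d_i-1}{d_i+1}\Big\}.
\end{equation}
The map $\delta_j\mapsto\theta$ is affine, has slope in $(0,1)$, and fixes $\frac{d-1}{d+1}$. So \eqref{eq:each} for $i=j$ gives $\delta_j<\theta<\frac{d-1}{d+1}$. For $i<j$ we have $\frac{d_i-1}{d_i+1}\le\frac{d-2}d<\theta$. Thus $\delta_i<\theta$ for all $i\le j$.

By genericity, a layer with $d<d_i<\omega_s$ enters the maximum defining $\sigma_s$. Therefore
\[
1-a_s\le\max\{\sigma_s,\delta_1,\dots,\delta_j\}\qquad(0\le s\le t).
\]
This yields $1-a_t<\theta$ and the first inequalities of (a) and (b). Likewise, a layer with $d<d_i<\omega'$ has $\delta_i\le\tau_t<\delta_j$. If $d_i<\omega_s$, then \eqref{eq:each} gives $\delta_i<1-2/\omega_s$, so $a_s\omega_s>2$.

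Finally, if $\omega_s=d+1$, then only layers $i\le j$ enter $\sigma_s$, and none enters $\tau_s$. So \eqref{eq:key} holds at $s$. Since $t$ is least, $\omega_s\ge d+2\ge5$ for $s<t$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Here $\alpha_i=4/(2d_i+1)$, so $\frac{d_i-2}{d_i}<\delta_i<\frac{d_i-1}{d_i+1}$. It follows that $\sigma_s=\delta_{k-s}$ for $s<k$ and that $\tau_{k-j}=-\infty$. Also $\delta_j<\theta$, and $\theta<\frac{d-1}{d+1}<\delta_{j+1}$ if $j<k$. So the parameters are generic, and \eqref{eq:key} first holds at $t=k-j$. Condition \eqref{eq:overlap} holds because $\alpha_j\le\frac4{2k+1}<\frac8{4k-1}=2\alpha_*$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
The three uniform thresholds are $1/2$, $3/5$ and $9/11$. We have $(\sigma_0,\sigma_1,\sigma_2)=(0.81,0.59,0.01)$, $\tau_2=-\infty$ and $\theta>1/3$, which gives the first two assertions.

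Fix a triple $S$. Let $J$ be the decoy of Lemma~\ref{lem:decoy} with $R=S$, $\omega=4$ and hyperedges of degree $10$, and let $K\supset S$ be its $4$-set. The lemma applies because $0.81>2/3$. So $\rH\cup J\cup\{S\}$ is within $o(1)$ of $\rH\cup\{S\}$. It also has the same projection as $\rH\cup J\cup\{K\}$. Hence every function of the projection satisfies \eqref{eq:fooled} for the tuple $F=(K,J)$.

With probability $1-o(1)$, no hyperedge of $\rH$ contains a pair of $K$, and each member of $J$ meets $K$ in two vertices. Moreover,
\[
\lambda=(n-3)\,p_2\Big(\tbinom{n-2}8p_3\Big)^3=n^{-1.98+o(1)},\qquad p_1=n^{-1.99+o(1)}.
\]
So Lemma~\ref{lem:change} applies, and summing over $S$ completes the proof.
\end{proof}

\end{document}
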